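# On the resolution of kernels in the mean field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels on configurations of $M$ particles have a mean field limit, along a subsequence, if they are uniformly bounded and uniformly Lipschitz for the Kantorovich–Rubinstein (earth mover) distance. We ask how much of this distance a kernel can retain. First, we show that for particles in $[0,1]^d$, $d\ge2$, no kernel separates distances below $r$ from distances above $cr\log(2+\min\{M,1/r\})$. Next, we construct Lipschitz kernels that lose only this logarithmic factor, at all scales simultaneously. This determines the best resolution, up to constants, for every $M$ and in the mean field limit. Finally, we deduce that an $s$-bit sketch of the earth mover distance on the $n\times n$ grid with approximation factor $D$ satisfies $sD\ge c\log n$. The optimal approximation factor of sketches of constant size, previously known only to be unbounded, is therefore of order $\log n$.

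## 1 Introduction

Many learning problems have an unordered collection of points as input. Examples are the state of a swarm, a point cloud, and the local features of an image. Two configurations $\vec x,\vec y$ of $M$ points are naturally compared by the mean length of an optimal matching,
$$d_{\rm KR}(\vec x,\vec y)=\min_{\pi\in\mathcal S_M}\frac1M\sum_{a=1}^M|x_a-y_{\pi(a)}|.$$
This is the Kantorovich–Rubinstein distance of their empirical measures.

Fiedler, Herty and Trimpe [13], continuing [12], study kernels $k_M$ that are Lipschitz for this distance uniformly in $M$. Their idea is to replace the growing family $(k_M)_M$ by one kernel on probability measures, its mean field limit, and to transfer statements between the two levels.

The Lipschitz condition says that close configurations have close features. We are interested in the converse, which [13] does not consider: can distant configurations be guaranteed distant features? This matters for learning, because the feature distance between two inputs with different labels bounds the margin of a support vector machine.

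The question has a long history in metric geometry and algorithms. On the $n\times n$ grid, the earth mover distance embeds into $L_1$ with distortion $O(\log n)$ [11, 15]. This gives kernels, and sketches of constant size, that lose a factor $O(\log n)$. Naor and Schechtman [19] proved the lower bound $\Omega(\sqrt{\log n})$ for embeddings into $L_1$. The sharp bound $\Omega(\log n)$ is proved in recent work of Gartland, Ostrovskii, Rabani and Young [14].

Kernels and sketches are more general than embeddings into $L_1$. Andoni, Krauthgamer and Razenshteyn [4] reduce sketches to such embeddings, but the reduction costs a factor $\log n$, which cancels even the bound of [14]. Using a theorem of Kalton [16], they showed that the size and the approximation factor of a sketch cannot both stay bounded. They obtained no rate, and to our knowledge none has been found since. Quantitative bounds were available when the dimension of the underlying space grows [3, 17].

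We determine the rate by working on the mean field level. Unlike the set of configurations, the set of probability measures is convex. A kernel on it can be averaged over translations and then analyzed by Bochner's theorem.

**Contributions.** Let $\Lambda_M(r)=\log(2+\min\{M,1/r\})$.

1) In Section 2 we show that every kernel, with no regularity assumed, loses a factor of order $\Lambda_M(r)$ at every scale $r$ (Theorem 2.2). The main new tool is an inequality for positive definite functions (Lemma 2.5).

2) In Section 3 we construct kernels that satisfy the assumptions of [13] and match this bound (Theorem 3.1). The best squared feature distance that a Lipschitz kernel can guarantee at distance $r$ is thus of order $r/\Lambda_M(r)$ (Theorem 3.2).

3) In Section 4 we obtain sharp distortion bounds and the sketching lower bound (Corollary 4.1 and Theorem 4.2).

The proofs, together with two auxiliary estimates, are given in the supplementary material.

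## 2 Kernels and their resolution in the mean field limit

**Setup and preliminaries.** Let $X=[0,1]^d$, $d\ge2$, with the Euclidean metric. For a signed measure $\sigma$ of total mass zero, put
$$\|\sigma\|=\sup\Big\{\int u\,\mathrm d\sigma \;\Big|\; u\text{ is 1-Lipschitz}\Big\}.$$
For $\mu,\nu\in\mathcal P(X)$ let $d_{\rm KR}(\mu,\nu)=\|\mu-\nu\|$. By Kantorovich duality and Birkhoff's theorem, this agrees with the matching formula above on empirical measures $\hat\mu[\vec x]=\frac1M\sum_a\delta_{x_a}$. To treat both levels together, we allow $M=\infty$ and set $X^\infty=\mathcal P(X)$.

A *kernel* is a symmetric positive semidefinite function $k$, and $H_k$ is its reproducing kernel Hilbert space. Its squared feature distance is
$$\rho_k(a,b)=k(a,a)+k(b,b)-2k(a,b)=\sup_{\|f\|_k\le1}|f(a)-f(b)|^2 .$$
We measure resolution by the nondecreasing functions
$$\rho_k^+(r)=\sup\{\rho_k(a,b)\mid d_{\rm KR}(a,b)\le r\},\qquad \rho_k^-(r)=\inf\{\rho_k(a,b)\mid d_{\rm KR}(a,b)\ge r\}.$$

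A real function $\phi$ on a vector space is *positive definite* if $\phi(\sigma-\sigma')$ is a kernel. We use the following classical facts, cf. [8, Chapter 3].

- For $\tau>0$, the function $\exp(-\tau\rho_k)$ is a kernel.
- For $0<q\le1$, both $\rho_k^q$ and the function $\|u-v\|_q^q$ on $L_q$ are squared feature distances of kernels.
- For $\tau,\eta>0$ and $\theta_\eta(t)=\sqrt{t^2+\eta^2}-\eta$, the function $\exp(-\tau\theta_\eta)$ is positive definite on $\mathbb R$.

We call $k$ *$L$-Lipschitz* if $|k(a,b)-k(a',b)|\le L\,d_{\rm KR}(a,a')$ for all $a,a',b$. Such a kernel is invariant under permutations of the particles, and $\rho_k\le2L\,d_{\rm KR}$. The next result is from [12], in the form of [13, Proposition 2.2].

**Proposition 2.1.** Let $k_M$ be uniformly bounded $L$-Lipschitz kernels on $X^M$, $M\in\mathbb N_+$. Then there is a continuous kernel $k$ on $\mathcal P(X)$ such that, along a subsequence,
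$$\sup_{\vec x,\vec y\in X^M}|k_M(\vec x,\vec y)-k(\hat\mu[\vec x],\hat\mu[\vec y])|\to0 .$$

**A limit on resolution.** Our first main result is the following.

**Theorem 2.2.** For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$, such that for all $M\in\mathbb N_+\cup\{\infty\}$, all kernels $k$ on $X^M$ and all $r\in(0,1]$,
$$\rho_k^-\big(c\,r\Lambda_M(r)\big)\le(1+\epsilon)\,\rho_k^+(r).$$

Thus increasing the distance by the factor $c\Lambda_M(r)$ does not guarantee any fixed proportional increase of the feature distance. The kernel may depend on $r$, so tuning a bandwidth does not help.

The obstruction is already present on a planar grid. Let $G_n=\{1,\dots,n\}^2\subset\mathbb R^2$, and let $V_n$ be the space of signed measures on $G_n$ of total mass zero, with the norm $\|\cdot\|$.

**Proposition 2.3.** For every $\epsilon>0$ there are $c_1>0$ and $J_0\in\mathbb N_+$ such that for all $J\ge J_0$, $n=4^J$, finite $M\ge n^7$ and all kernels $k$ on $G_n^M$,
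$$\rho_k^-(c_1Jn^{-3})\le(1+\epsilon)\,\rho_k^+(n^{-3}).$$

The proof rests on two lemmas. The first moves a kernel to the mean field level and averages it there, following the averaging idea of Aharoni, Maurey and Mityagin [1]. The McShane extension used in [13] need not preserve positive semidefiniteness at finite $M$, so we extend by rounding.

**Lemma 2.4.** Let $M$ be finite, and let $\kappa$ be a kernel on $G_n^M$ with values in $[0,1]$ that equals $1$ on the diagonal. Then there is a continuous positive definite $\phi:V_n\to[0,1]$ with $\phi(0)=1$ such that, for all $\sigma\in V_n$,
$$\phi(\sigma)\le\max\{\kappa(\vec x,\vec y)\mid d_{\rm KR}(\vec x,\vec y)\ge\|\sigma\|-2n^3/M\},$$
$$\phi(\sigma)\ge\min\{\kappa(\vec x,\vec y)\mid d_{\rm KR}(\vec x,\vec y)\le\|\sigma\|+2n^3/M\}-2n^2\|\sigma\|.$$
Here the maximum of the empty set is $0$.

**Lemma 2.5.** Let $J\in\mathbb N_+$ and $n=4^J$. There are random elements $S,T$ of $V_n$ such that, for all $K>0$:

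1) $\mathbb P(\|S\|>K)\le6/K+2/n$.

2) $\mathbb P(\|T\|<1/40)\le3/J^2$.

3) Every continuous positive definite $\phi:V_n\to\mathbb R$ with $\phi(0)=1$ satisfies
$$(1-e^{-K})\,\mathbb E\Big[1-\phi\Big(\frac{J}{11K}T\Big)\Big]\le\mathbb E[1-\phi(S)].$$

In other words, a certain perturbation of norm about $J$ affects every positive definite function hardly more than one of bounded norm.

**Remark 2.6.** The vector $T$ oscillates at a random scale inside a window of independent random size. Averaging over the first scale gains a factor $J$ through a Sobolev inequality, which is the mechanism of [14]. This gain is used up by the heavy tails of $S$. Averaging over the window size gains a second factor $J$. That step can be viewed as a quantitative counterpart of Kalton's theorem [16] that a Banach space $Y$ embeds into $L_1$ if $\ell_1(Y)$ embeds into $L_0$.

## 3 Optimal kernels in the mean field limit

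We now show that the loss in Theorem 2.2 is the only one, even under the assumptions of Proposition 2.1.

**Theorem 3.1.** There are $L_d,c_d>0$ such that for every $M\in\mathbb N_+\cup\{\infty\}$ there is an $L_d$-Lipschitz kernel $k_M$ on $X^M$ with values in $[0,2]$ and
$$\rho_{k_M}(a,b)\ge c_d\,\frac{w}{\Lambda_M(w)}\qquad\text{whenever }w=d_{\rm KR}(a,b)>0 .$$
The kernel $k_\infty$ is a mean field limit of the kernels $k_M$ along a subsequence.

The construction starts from the multiscale description of the earth mover distance in [11, 15]. It also uses the observation that few scales matter for sparse measures, cf. [3, 7]. We damp each range of scales both above and below the distances for which it is responsible. The ranges can then be summed, in the manner of Assouad [6], with a bounded Lipschitz constant.

Together, the two theorems answer the question from the introduction.

**Theorem 3.2.** There are an absolute constant $C$ and a constant $c_d'>0$ such that, for all $M\in\mathbb N_+\cup\{\infty\}$ and $r\in(0,1]$,
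$$c_d'\,\frac r{\Lambda_M(r)}\le\sup\{\rho_k^-(r)\mid k\text{ is a 1-Lipschitz kernel on }X^M\}\le C\,\frac r{\Lambda_M(r)} .$$
For each $M$, a single kernel attains the lower bound for all $r$.

For $r\ge1/M$, the particle system therefore has the same optimal resolution $r/\log(2+1/r)$ as its mean field limit. The number of particles becomes visible only below the distance $1/M$.

**Remark 3.3.** The assumption $d\ge2$ is necessary. For $d=1$, the metric $d_{\rm KR}$ is the $L_1$ distance of distribution functions. Hence $\exp(-d_{\rm KR})$ is a 1-Lipschitz kernel, and it has no logarithmic loss.

## 4 Embeddings and sketches of the earth mover distance

We turn to consequences whose statements do not involve kernels.

**Embeddings into Hilbert space.** For $0<\alpha\le1/2$, let $D_\alpha(M)$ be the infimum of all $D$ for which some map $\Phi$ from $X^M$ into a Hilbert space satisfies
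$$d_{\rm KR}(\vec x,\vec y)^\alpha\le\|\Phi(\vec x)-\Phi(\vec y)\|\le D\,d_{\rm KR}(\vec x,\vec y)^\alpha .$$

**Corollary 4.1.** For $2\le M<\infty$, $D_\alpha(M)$ is of order $(\log M)^\alpha$, with constants depending only on $d$.

**Sketches.** Following [4], a *sketch* of a normed space $V$ with size $s$ and approximation $D>1$ consists of a random map $V\to\{0,1\}^s$ and a decision rule. For every pair $\sigma,\sigma'$, the rule receives the two images under the same random map. With probability at least $2/3$, it must distinguish $\|\sigma-\sigma'\|\le1$ from $\|\sigma-\sigma'\|>D$.

**Theorem 4.2.** Let $n\ge2$.

1) Let $0<q\le1$. If $F:\mathcal P(G_n)\to L_q$ satisfies $\|\mu-\nu\|\le\|F(\mu)-F(\nu)\|_q\le D\|\mu-\nu\|$ for all $\mu,\nu$, then $D\ge c_q\log n$, where $c_q>0$ depends only on $q$.

2) Every sketch of $V_n$ with size $s$ and approximation $D$ satisfies $sD\ge c\log n$, where $c>0$ is absolute.

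Sketches with $s=O(1)$ and $D=O(\log n)$ follow from [11, 15], cf. [4]. Hence the optimal approximation of sketches of constant size is $\Theta(\log n)$. The case $q=1$ of the first statement is the planar case of [14]. The second statement needs $q<1$.

**Other transport costs.** A map $\Phi$ from a metric space into a Hilbert space is a *coarse embedding* if
$$\omega_-(\operatorname{dist}(a,b))\le\|\Phi(a)-\Phi(b)\|\le\omega_+(\operatorname{dist}(a,b))$$
for nondecreasing $\omega_\pm:[0,\infty)\to[0,\infty)$ with $\omega_-(t)\to\infty$ as $t\to\infty$. For the Wasserstein distances $W_p$, $p>1$, over $\mathbb R^3$, such embeddings are ruled out in [5]. The planar case with $1\le p\le2$ is listed as open in [20].

**Corollary 4.3.** For $1\le p<\infty$, the finitely supported probability measures on $\mathbb R^2$ with the metric $W_p$ have no coarse embedding into a Hilbert space.

The proof reduces $W_p^p$ to $d_{\rm KR}$ by relaying mass along chains of atoms, an idea used in [5]. This corollary needs only that the gap in Proposition 2.3 is unbounded, and not its rate.

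## 5 Conclusion

We determined how faithfully a Lipschitz kernel can represent the Kantorovich–Rubinstein distance, for every number of particles and every scale. Passing to probability measures gave the lower bound, and the compactness theorem for mean field limits gave an optimal kernel on $\mathcal P(X)$. As a consequence, the classical logarithmic approximation of the planar earth mover distance is optimal among sketches of constant size.

Two questions remain. We have not optimized the dependence on $d$. We also have not determined the tradeoff for sketches of growing size: approximation $O(1/\epsilon)$ is possible with about $n^\epsilon$ bits [2], while Theorem 4.2 only forces $\Omega(\epsilon\log n)$ bits.

# Supplementary Material

## A Proofs

The proofs use Lemmas B.1 and B.2, which are established independently in Section B.

### A.1 Proofs for Section 2

We identify measures on $G_n$ with functions and write $\langle f,\sigma\rangle=\sum_xf(x)\sigma(x)$.

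*Proof of Lemma 2.4.* Enumerate $G_n$. For $\mu\in\mathcal P(G_n)$, let $F_a$ be the mass of the first $a$ points. Let $\vec x[\mu]\in G_n^M$ be the configuration, listed in the order of the enumeration, with $\lfloor MF_a\rfloor-\lfloor MF_{a-1}\rfloor$ particles at the $a$-th point.

Each mass changes by at most $1/M$. After subtracting a constant, a 1-Lipschitz function on $G_n$ is bounded by $n$. Therefore
$$\|\hat\mu[\vec x[\mu]]-\mu\|\le n^3/M. \tag{1}$$

Equip the affine hull of the simplex $\mathcal P(G_n)$ with Lebesgue measure, normalized so that the simplex has measure one. Put $\Phi(\mu)=\kappa(\cdot,\vec x[\mu])\in H_\kappa$ on the simplex and $\Phi=0$ outside it. This map is measurable and takes finitely many values. Define
$$\phi(\sigma)=\int\langle\Phi(\mu),\Phi(\mu+\sigma)\rangle_\kappa\,\mathrm d\mu .$$
Then $\phi(\sigma-\sigma')$ is the $L_2$ inner product of $\Phi(\cdot+\sigma)$ and $\Phi(\cdot+\sigma')$. Hence $\phi$ is positive definite. It is continuous because translations are continuous in $L_2$. Clearly $0\le\phi\le1=\phi(0)$.

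If $\mu$ and $\mu+\sigma$ both lie in the simplex, the integrand is $\kappa(\vec x[\mu],\vec x[\mu+\sigma])$. By (1), the distance of these configurations differs from $\|\sigma\|$ by at most $2n^3/M$. Otherwise the integrand vanishes. This gives the upper bound.

For uniform $\mu$ in the simplex, each $\mu(x)$ has a Beta$(1,n^2-1)$ law, whose density is at most $n^2$. Thus
$$\mathbb P\big(\mu+\sigma\notin\mathcal P(G_n)\big)\le n^2\sum_x|\sigma(x)|\le2n^2\|\sigma\|,$$
where the last step uses that $\frac12\operatorname{sgn}\sigma$ is 1-Lipschitz on $G_n$. This gives the lower bound. ∎

We need some notation for $n=4^J$. An *edge* is a pair of grid points at distance one. For $U\subseteq G_n$, let $\mathrm{TV}_U(f)$ be the sum of $|f(x)-f(y)|$ over the edges in $U$, and let $\mathrm{TV}=\mathrm{TV}_{G_n}$.

For $1\le i\le2J$, let $\mathcal D_i$ be the partition of $G_n$ into dyadic squares of $2^i\times2^i$ points. For $Q\in\mathcal D_i$, let $\psi_Q\in V_n$ equal $2^{-i}$ on the left half of $Q$, $-2^{-i}$ on the right half, and $0$ elsewhere. For $U\in\mathcal D_J$ and $1\le i\le J$, put
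$$s_{i,U}(f)=\Big(\sum_{Q\in\mathcal D_i,\,Q\subseteq U}\langle f,\psi_Q\rangle^2\Big)^{1/2}.$$

*Proof of Lemma 2.5.*

**Step 1.** Orient each edge $e=(e^-,e^+)$, take independent standard Cauchy variables $\xi_e$, and set
$$S=\frac1{Jn^2}\sum_e\xi_e(\delta_{e^+}-\delta_{e^-}).$$
There are at most $2n^2$ edges. The probability that some $|\xi_e|$ exceeds $n^3$ is therefore at most $2/n$. Moreover,
$$\mathbb E\big[|\xi_e|1_{\{|\xi_e|\le n^3\}}\big]=\pi^{-1}\log(1+n^6)\le3J .$$
Since $\|S\|\le(Jn^2)^{-1}\sum_e|\xi_e|$, Markov's inequality for the truncated sum proves 1). The characteristic function of the Cauchy law gives, for all $f:G_n\to\mathbb R$,
$$\mathbb E\cos\langle f,S\rangle=\exp\Big(-\frac{\mathrm{TV}(f)}{Jn^2}\Big). \tag{2}$$

**Step 2.** Choose $i\in\{1,\dots,J\}$ and $l\in\{J+1,\dots,2J\}$ independently and uniformly. Then choose a window $\Omega\in\mathcal D_l$ uniformly. With independent standard Gaussian variables $g_Q$, set
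$$T=4^{-l}\sum_{Q\in\mathcal D_i,\,Q\subseteq\Omega}g_Q\psi_Q .$$

To bound $\|T\|$ from below, replace each grid point by the unit cell centered at it. Each half of a square $Q$ in the sum becomes an $a\times2a$ rectangle $R$, where $a=2^{i-1}$. Let $u=\pm\operatorname{dist}(\cdot,\partial R)$ on $R$, with the sign of $T$ on that half, and let $u=0$ outside these rectangles. The rectangles have disjoint interiors, so $u$ is 1-Lipschitz.

The integral of $\operatorname{dist}(\cdot,\partial R)$ over $R$ is $5a^3/12$. At the center of a cell this distance is at least $1/2$, and within the cell it increases by at most $1/2$. Its sum over the cell centers is thus at least half of its integral. Hence $\sum_{x\in Q}|u(x)|\ge5a^3/12\ge8^i/20$, and
$$\|T\|\ge\langle u,T\rangle\ge\frac1{20}\,4^{i-l}\sum_{Q\in\mathcal D_i,\,Q\subseteq\Omega}|g_Q| .$$

The sum has $4^{l-i}$ terms, each with mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. By Chebyshev's inequality, their average is below $1/2$ with conditional probability at most $5\cdot4^{i-l}$. Since $\mathbb E\,4^{i-l}\le4/(9J^2)$, this proves 2).

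**Step 3.** We claim that, for all $f:G_n\to\mathbb R$,
$$1-\mathbb E\cos\langle f,T\rangle\le\min\Big\{1,\frac{11\,\mathrm{TV}(f)}{J^2n^2}\Big\}. \tag{3}$$
Integrating out the Gaussian variables, the left side equals
$$\mathbb E\Big[1-\exp\Big(-\tfrac12\,16^{-l}\sum_{U\in\mathcal D_J,\,U\subseteq\Omega}s_{i,U}(f)^2\Big)\Big].$$
This is at most $1$. It is also at most $\mathbb E\sum_{U\subseteq\Omega}\min\{1,16^{-l}s_{i,U}(f)^2\}$. Given $i$ and $l$, a fixed $U$ lies in $\Omega$ with probability $4^l/n^2$. The last expectation therefore equals
$$\frac1{J^2n^2}\sum_{U\in\mathcal D_J}\sum_{i=1}^J\sum_{l=J+1}^{2J}\min\{4^l,4^{-l}s_{i,U}(f)^2\}.$$

For $s\ge0$, splitting the sum at $4^l=s$ gives $\sum_l\min\{4^l,4^{-l}s^2\}\le\frac83s$. Lemma B.1 gives
$$\sum_U\sum_is_{i,U}(f)\le4\sum_U\mathrm{TV}_U(f)\le4\,\mathrm{TV}(f).$$
Since $32/3\le11$, (3) follows.

**Step 4.** Put $x=\mathrm{TV}(f)/(Jn^2)$. Applying (3) to $Jf/(11K)$, we get
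$$1-\mathbb E\cos\Big\langle f,\frac J{11K}T\Big\rangle\le\min\{1,x/K\}.$$
By concavity, $(1-e^{-K})\min\{1,x/K\}\le1-e^{-x}$. In view of (2), this proves 3) for $\phi=\cos\langle f,\cdot\rangle$.

By Bochner's theorem [18], every real continuous positive definite $\phi$ with $\phi(0)=1$ is an average of such functions with respect to a probability measure. Integration proves 3) in general. ∎

*Proof of Proposition 2.3.* Choose $\eta>0$ with $1-e^{-(1+\epsilon)\eta}>\eta$. Next choose $K$, and then $J_0$, so large that for all $J\ge J_0$ and $n=4^J$,
$$(1-e^{-K})(1-3/J^2)(1-e^{-(1+\epsilon)\eta})>\eta+6/K+3/n. \tag{4}$$
Set $c_1=1/(1760K^2)$, and increase $J_0$ so that $c_1J_0\ge1$.

Write $r=n^{-3}$ and suppose that the assertion fails. Then there is $a\in(0,\infty)$ with
$$\rho_k^+(r)\le a,\qquad \rho_k^-(c_1Jr)\ge(1+\epsilon)a .$$
Let $\phi$ be given by Lemma 2.4 for the kernel $\kappa=\exp(-\eta\rho_k/a)$. The rounding error satisfies $2n^3/M\le r/2$. Put $t=r/(2K)$.

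If $\|S\|\le K$, then $\|tS\|\le r/2$, so $\phi(tS)\ge e^{-\eta}-1/n$. By Lemma 2.5,
$$\mathbb E[1-\phi(tS)]\le\eta+6/K+3/n .$$

If $\|T\|\ge1/40$, then $\|tJT/(11K)\|\ge2c_1Jr\ge c_1Jr+r/2$. In this case $\phi(tJT/(11K))\le e^{-(1+\epsilon)\eta}$. Hence
$$\mathbb E\Big[1-\phi\Big(\frac{tJ}{11K}T\Big)\Big]\ge(1-3/J^2)(1-e^{-(1+\epsilon)\eta}).$$
Item 3) of Lemma 2.5, applied to $\phi(t\,\cdot)$, now contradicts (4). ∎

*Proof of Theorem 2.2.* Take $c_1,J_0$ from Proposition 2.3 and put $c=\min\{c_1/22,\,1/(11J_0)\}$.

First let $M$ be finite. Let $J\ge0$ be the largest integer with $4^{7J}\le\min\{M,1/r\}$. Then $\Lambda_M(r)\le11(J+1)$.

If $J<J_0$, then $c\Lambda_M(r)\le1$. Some pair of configurations has distance exactly $r$, so $\rho_k^-(r)\le\rho_k^+(r)$, and the claim follows.

If $J\ge J_0$, put $n=4^J$ and $h=rn^3\le1/n$. The map $x\mapsto(hx,0,\dots,0)$ sends $G_n$ into $X$ and multiplies distances by $h$. Applying Proposition 2.3 to the pullback of $k$ gives
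$$\rho_k^-(c_1Jr)\le(1+\epsilon)\rho_k^+(r).$$
Since $c\Lambda_M(r)\le c_1J$, the claim follows again.

For $M=\infty$, apply the finite case to $k(\hat\mu[\vec x],\hat\mu[\vec y])$ with at least $1/r$ particles. ∎

### A.2 Proofs for Section 3

For $j\ge0$ and $z\in\{0,\dots,2^j\}^d$, define
$$\varphi_{j,z}(x)=\prod_{a=1}^d(1-|2^jx_a-z_a|)_+,\qquad \beta_{j,z}(\sigma)=2^{-j}\!\int\varphi_{j,z}\,\mathrm d\sigma,\qquad N_j(\sigma)=\sum_z|\beta_{j,z}(\sigma)| .$$
Each partial derivative of $x\mapsto(2^{-j}\varphi_{j,z}(x))_z$ has $\ell_1$ norm at most $2$. This map is therefore $2\sqrt d$-Lipschitz into $\ell_1$. For $\sigma=\hat\mu[\vec x]-\hat\mu[\vec y]$, an optimal matching gives
$$N_j(\sigma)\le2\sqrt d\,\|\sigma\|. \tag{5}$$

*Proof of Theorem 3.1.* Let $M$ be finite until the last step.

**Step 1.** We define the kernel. Put $t_0=0$ and, for $m\ge0$,
$$\lambda_m=\min\{t_m+1,\lceil\log_2(2M)\rceil\},\qquad t_{m+1}=t_m+\lambda_m,\qquad w_m=2^{-t_m}.$$
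The integers $\lambda_m\ge1$ are nondecreasing, and $w_{m+1}\le w_m/2$.

Fix an integer $b$ with $2^b\ge4\sqrt d$. Then fix an integer $m_0\ge2$ such that
$$(b+6)\lambda\,2^{d(2\lambda+b)}\,2^{-(m_0-1)\lambda}\le\frac1{12\sqrt d}\qquad\text{for all }\lambda\ge1. \tag{6}$$
Both can be chosen depending only on $d$. Put
$$B_m=t_{m+1}+b,\qquad \gamma_{m,j}=\min\{1,(2^jMw_m)^{1/2}\}.$$
For $\sigma=\hat\mu[\vec x]-\hat\mu[\vec y]$, define
$$\Psi_m(\sigma)=\sum_{j=0}^{B_m}\gamma_{m,j}\sum_z\theta_{w_{m+m_0}}\big(\beta_{j,z}(\sigma)\big),\qquad k_M(\vec x,\vec y)=\sum_{m\ge0}\frac{w_m}{\lambda_m}\exp\Big(-\frac{\Psi_m(\sigma)}{w_m}\Big).$$
Each exponential is a finite product of kernels. Hence $k_M$ is a kernel with values in $[0,2]$.

**Step 2.** We record two counting bounds. At most $2\lambda_m+b$ indices $0\le j\le B_m$ have $\gamma_{m,j}=1$. If $\lambda_m=t_m+1$, this holds because $B_m+1=2\lambda_m+b$. Otherwise $\lambda_m\ge1+\log_2M$, and it holds because these indices satisfy $j\ge t_m-\log_2M$. The remaining weights form a geometric series with sum at most $4$. Thus
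$$\sum_{j=0}^{B_m}\gamma_{m,j}\le(b+6)\lambda_m. \tag{7}$$

For each $j\le B_m$, the number of nonzero $\beta_{j,z}(\sigma)$ is at most $\min\{(2^j+1)^d,\,2^{d+1}M\}$. In both cases above, this is at most $2^{d(2\lambda_m+b)}$.

**Step 3.** Let $w=\|\sigma\|>w_{m+1}$. We show that
$$\Psi_m(\sigma)\ge\frac{\min\{w,\sqrt{ww_m}\}}{12\sqrt d}. \tag{8}$$
If $Mw>1$, put $A=0$. Otherwise let $A$ be the largest integer with $2^{-A}\ge Mw$. In both cases $0\le A\le B_m$ and $2^AMw>1/2$.

Since $2\sqrt d\,2^{-B_m}\le w/2$, Lemma B.2 gives $\sum_{j=A}^{B_m}N_j(\sigma)\ge w/(4\sqrt d)$. For $j\ge A$ we have $\gamma_{m,j}\ge\min\{1,\sqrt{w_m/(2w)}\}$. Therefore
$$\sum_{j=0}^{B_m}\gamma_{m,j}N_j(\sigma)\ge\frac{\min\{w,\sqrt{ww_m}\}}{6\sqrt d}.$$

Now $\theta_\eta(0)=0$ and $\theta_\eta(t)\ge|t|-\eta$. Also $w_{m+m_0}\le w_{m+1}2^{-(m_0-1)\lambda_m}$. By Step 2 and (6), replacing the absolute values by $\theta_{w_{m+m_0}}$ lowers the last sum by at most $w_{m+1}/(12\sqrt d)$. Since $w_{m+1}\le\min\{w,\sqrt{ww_m}\}$, this proves (8).

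**Step 4.** We prove the lower bound. Let $w>0$ and $w'=\min\{w,1\}\ge w/\sqrt d$. Choose $m$ with $w_{m+1}<w'\le w_m$. By (8), $\Psi_m(\sigma)\ge w'/(12\sqrt d)$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we find
$$\rho_{k_M}(\vec x,\vec y)\ge\frac{2w_m}{\lambda_m}\big(1-e^{-\Psi_m(\sigma)/w_m}\big)\ge\frac{w}{12d\,\lambda_m}.$$
Since $\lambda_m\le2+\log_2\min\{M,1/w'\}\le5\Lambda_M(w)$, we can take $c_d=1/(60d)$.

**Step 5.** We prove the Lipschitz bound. The kernel is permutation invariant, so given $\vec x,\vec x'$ we may assume that
$$v=d_{\rm KR}(\vec x,\vec x')=\frac1M\sum_a|x_a-x_a'| .$$
For $s\in[0,1]$, let $\vec x_s=(1-s)\vec x+s\vec x'$ and $\sigma_s=\hat\mu[\vec x_s]-\hat\mu[\vec y]$. By (5), for almost every $s$ and all $j$,
$$\sum_z\Big|\frac{\mathrm d}{\mathrm ds}\beta_{j,z}(\sigma_s)\Big|\le2\sqrt d\,v .$$

Fix such an $s$ and put $w=\|\sigma_s\|$. We have $|\theta_\eta'(t)|\le\min\{1,|t|/\eta\}$. By (5) and (7), the derivative of the $m$-th summand of $k_M(\vec x_s,\vec y)$ is bounded in absolute value by $2\sqrt d\,(b+6)\,v\,E_m$, where
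$$E_m=\min\Big\{1,\frac{2\sqrt d\,w}{w_{m+m_0}}\Big\}\,e^{-\Psi_m(\sigma_s)/w_m}.$$

If $w=0$, all $E_m$ vanish. Otherwise we split the indices into three groups.

- The indices with $w\le w_{m+m_0}$ contribute at most $4\sqrt d$ to $\sum_mE_m$, by a geometric series.
- At most $m_0$ indices satisfy $w_{m+m_0}<w\le w_m$, and each contributes at most $1$.
- If $w>w_m$, then (8) gives $E_m\le\exp\big(-\sqrt{w/w_m}/(12\sqrt d)\big)$. These indices contribute at most $\sum_{a\ge0}\exp\big(-2^{a/2}/(12\sqrt d)\big)$.

Thus $\sum_mE_m$ is bounded in terms of $d$ alone. Integrating the partial sums over $s$ and passing to the limit gives $|k_M(\vec x,\vec y)-k_M(\vec x',\vec y)|\le L_dv$.

**Step 6.** Proposition 2.1 now provides a mean field limit $k_\infty$. Every probability measure is a limit of $M$-point empirical measures. Along such approximations and the subsequence, the values of $k_M$ converge to those of $k_\infty$. The bound by $2$ and the Lipschitz estimate pass to the limit. So does the lower bound, because $\Lambda_M\le\Lambda_\infty$ and $\Lambda_\infty$ is continuous. ∎

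*Proof of Theorem 3.2.* For the lower bound, take $k_M/L_d$ and note that $w/\Lambda_M(w)$ is increasing.

For the upper bound, let $k$ be 1-Lipschitz, and let $c$ be the constant of Theorem 2.2 for $\epsilon=1$. If $c\Lambda_M(r)<1$, then
$$\rho_k^-(r)\le\rho_k^+(r)\le2r\le\frac{2r}{c\Lambda_M(r)}.$$
Otherwise put $r'=r/(c\Lambda_M(r))\le r$. Then $cr'\Lambda_M(r')\ge r$, and Theorem 2.2 gives $\rho_k^-(r)\le2\rho_k^+(r')\le4r'$. ∎

### A.3 Proofs for Section 4

Throughout, we use Theorem 2.2 and Proposition 2.3 with $\epsilon=1$.

*Proof of Corollary 4.1.* Apply Theorem 2.2 with $r=1/M$ to the kernel $\langle\Phi(\vec x),\Phi(\vec y)\rangle$. This gives
$$\big(cr\log(2+M)\big)^{2\alpha}\le2D^2r^{2\alpha},$$
which is the lower bound.

Conversely, Theorem 3.1 gives
$$\frac{c_d\,d_{\rm KR}}{\log(2+M)}\le\rho_{k_M}\le2L_d\,d_{\rm KR}.$$
The function $\rho_{k_M}^{2\alpha}$ is a squared feature distance. A multiple of the corresponding feature map proves the upper bound. ∎

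*Proof of Theorem 4.2.* For 1), let $J=\lfloor\log_4n\rfloor$. If $J<J_0$, the claim follows from $D\ge1$ by taking $c_q$ small.

Otherwise restrict to $G_{4^J}\subseteq G_n$ and take $M=4^{7J}$. The function $\|F(\hat\mu[\vec x])-F(\hat\mu[\vec y])\|_q^q$ is the squared feature distance of a kernel. Proposition 2.3 gives $(c_1J)^q\le2D^q$, as required.

For 2), we use the main theorem of [4]. It states that if a finite-dimensional normed space has a sketch with size $s$ and approximation $D$, then for every $0<\delta<1/3$ it embeds linearly into $\ell_{1-\delta}$ with distortion $O(sD/\delta)$, with an absolute implied constant.

Take $\delta=1/4$, and compose this embedding with $\mu\mapsto\mu-\mu_0$ for a fixed $\mu_0\in\mathcal P(G_n)$. Statement 1) with $q=3/4$ gives $sD\ge c\log n$. ∎

*Proof of Corollary 4.3.* For $\mu\in\mathcal P(G_n)$, put $\bar\mu=(\mu+\sum_{x\in G_n}\delta_x)/(1+n^2)$. We claim that
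$$\|\mu-\nu\|\le(1+n^2)\,W_p(\bar\mu,\bar\nu)^p\le\sqrt2\,\|\mu-\nu\|. \tag{9}$$
The first inequality holds because $|x-y|^p\ge|x-y|$ on $G_n$.

For the second, route an optimal plan from $\mu$ to $\nu$ along shortest lattice paths. This gives a flow on directed edges of total size at most $\sqrt2\|\mu-\nu\|$. At each $x$ the outflow is at most $1$, and outflow minus inflow equals $\mu(x)-\nu(x)$. Starting from the masses $1+\mu(x)$, move along each edge the amount prescribed by the flow and leave the rest in place. This transports them to the masses $1+\nu(x)$ using only moves of length one, which proves (9).

Suppose that $\Phi$ is a coarse embedding. Let $n=4^J$ with $J\ge J_0$, and let $M=n^7$. Dilate the measures $\bar\mu$ by the factor $h$ determined by $\sqrt2\,h^pn^{-3}=1+n^2$. By (9):

- pairs with $\|\mu-\nu\|\le n^{-3}$ are sent to $W_p$ distance at most $1$;
- pairs with $\|\mu-\nu\|\ge c_1Jn^{-3}$ are sent to $W_p$ distance at least $(c_1J/\sqrt2)^{1/p}$.

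Proposition 2.3, applied to the kernel on $G_n^M$ induced by $\Phi$, gives
$$\omega_-\big((c_1J/\sqrt2)^{1/p}\big)^2\le2\,\omega_+(1)^2 .$$
This fails for large $J$. ∎

## B Additional technical results

### B.1 A Sobolev inequality on the grid

The next lemma is a discrete Haar version of the planar embedding of $W^{1,1}$ into the Besov space $B^0_{2,1}$. Inequalities of this kind go back to Bourgain [9] and Kolyada [10], and a related one underlies [14]. We give a direct proof, using the notation of Section A.1.

**Lemma B.1.** For all $U\in\mathcal D_J$ and $f:U\to\mathbb R$,
$$\sum_{i=1}^Js_{i,U}(f)\le4\,\mathrm{TV}_U(f).$$

*Proof.* The left side is a seminorm that vanishes on constants. Moreover,
$$f=\min f+\int_{\min f}^\infty1_{\{f>t\}}\,\mathrm dt,\qquad \mathrm{TV}_U(f)=\int\mathrm{TV}_U(1_{\{f>t\}})\,\mathrm dt .$$
It therefore suffices to treat $f=1_A$. Let $P=\mathrm{TV}_U(1_A)$ be the number of boundary edges. If $P=0$, then $f$ is constant, so assume $P\ge1$.

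**Step 1.** Replacing $A$ by $U\setminus A$ changes neither side, and we show that one of these sets has at most $P^2$ points. This is clear if $P\ge2^J$.

Otherwise some row and some column of $U$ contain no boundary edge. They intersect, so after passing to the complement if necessary, both avoid $A$. Every row or column that meets $A$ then contains a boundary edge. Hence $|A|\le P^2$.

**Step 2.** Let $Q\in\mathcal D_i$, $Q\subseteq U$. A row of $Q$ without boundary edges contributes $0$ to $\langle1_A,\psi_Q\rangle$. Any other row contributes at most $1/2$ in absolute value. Thus
$$|\langle1_A,\psi_Q\rangle|\le2^{i-1},\qquad \sum_Q|\langle1_A,\psi_Q\rangle|\le P/2,$$
and so $s_{i,U}(1_A)\le\frac12(2^iP)^{1/2}$. We also have
$$s_{i,U}(1_A)\le\sum_Q|\langle1_A,\psi_Q\rangle|\le2^{-i}|A|\le2^{-i}P^2 .$$
Combining the two bounds,
$$\sum_is_{i,U}(1_A)\le\sum_{2^i\le P}\tfrac12(2^iP)^{1/2}+\sum_{2^i>P}2^{-i}P^2\le\frac{P}{2-\sqrt2}+2P\le4P. \qquad ∎$$

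### B.2 A multiscale bound for the Kantorovich–Rubinstein distance

The following variant of the estimates in [11, 15] allows us to omit the coarse scales when there are few particles. We use the notation of Section A.2.

**Lemma B.2.** Let $M$ be finite, $\vec x,\vec y\in X^M$, $\sigma=\hat\mu[\vec x]-\hat\mu[\vec y]$ and $w=\|\sigma\|>0$. Let $0\le A\le B$ be integers such that $A=0$ or $2^{-A}\ge Mw$. Then
$$w\le2\sqrt d\,\Big(\sum_{j=A}^BN_j(\sigma)+2^{-B}\Big).$$

*Proof.*

**Step 1.** There is a 1-Lipschitz $u$ on $X$ with $\int u\,\mathrm d\sigma=w$ and $|u|\le\sqrt d\,2^{-A}$. For $A=0$, subtract a constant from an optimal function.

Otherwise consider the truncated metric $\min\{|x-y|,Mw\}$. A matching that uses a truncated edge has mean cost at least $w$ from that edge alone. Every other matching keeps its original cost. The optimal mean cost is therefore still $w$. Kantorovich duality for the truncated metric gives an optimal $u$ that is 1-Lipschitz and has oscillation at most $Mw\le2^{-A}$. Subtracting a constant proves the claim.

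**Step 2.** Let $I_ju=\sum_zu(2^{-j}z)\varphi_{j,z}$ be the piecewise multilinear interpolant. It satisfies $\|u-I_ju\|_\infty\le\sqrt d\,2^{-j}$. The interpolation spaces are nested, so $I_ju-I_{j-1}u=I_j(u-I_{j-1}u)$. The coefficients of this function are bounded by $2\sqrt d\,2^{-j}$. Consequently,
$$\Big|\int I_Au\,\mathrm d\sigma\Big|\le\sqrt d\,N_A(\sigma),\qquad \Big|\int(I_ju-I_{j-1}u)\,\mathrm d\sigma\Big|\le2\sqrt d\,N_j(\sigma),$$
$$\Big|\int(u-I_Bu)\,\mathrm d\sigma\Big|\le2\sqrt d\,2^{-B}.$$
Adding these bounds, the middle one for $j=A+1,\dots,B$, proves the lemma. ∎
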